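\documentclass[a4paper,leqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Cw}{\mathcal{C}_w(\mathcal{H})}
\newcommand{\dhw}{\widehat{d}_w}
\newcommand{\op}{\mathrm{op}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Nearest points and the weak gap metric]
{A nearest-point proof of the weak gap theorem of Caruso and Michelangeli}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
To compare the Krylov subspaces of two inverse linear problems on a separable Hilbert space, Caruso and Michelangeli use the weak gap, which is the Hausdorff distance between non-empty weakly closed subsets of the weakly metrised unit ball. Their main theorem states that this is a complete and compact metric, identifies its limits, and shows that they are preserved by weakly continuous, weakly closed maps sending the ball into itself. We give a short proof of the whole theorem, without the closedness assumption on the maps. Each set is recorded by its points nearest to a fixed dense sequence. The property of being nearest passes to the limit, so one diagonal extraction and one triangle inequality yield both compactness and completeness. We also deduce their result that, for a bounded operator with bounded inverse, Krylov solvability persists along weak gap limits of Krylov subspaces.
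\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Recovering an input $f$ from the output $g$ of a linear law $A$ means solving the inverse linear problem $Af=g$. Suppose that $A$ is a bounded operator on a Hilbert space $\cH$. Many iterative algorithms draw their approximants from the `\emph{Krylov subspace}'
\[
 \cK(A,g)\;:=\;\mathrm{span}\{g,Ag,A^2g,\dots\}\,,
\]
and can therefore succeed only if some solution lies in $\overline{\cK(A,g)}$. The problem is then called `\emph{Krylov solvable}' \cite{CMN}.

Caruso and Michelangeli \cite{CM} showed that this property may be gained or lost under arbitrarily small changes of $A$ or $g$. This led them to measure a perturbation by its effect on the Krylov subspace, through what they call the `\emph{weak gap metric}'. Their analysis rests on \cite[Theorem 5.1]{CM}, which establishes five basic properties of that metric. This is the result that we regard as the main theorem of \cite{CM}, and we prove it again as Theorem \ref{thm:main}.

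As observed in \cite[Remark 5.2]{CM}, the substance of the theorem is an instance of a classical fact, usually named after Blaschke: the non-empty closed subsets of a compact metric space form a compact space for the Hausdorff distance. The main routes to this fact are the following.
\begin{itemize}
 \item[(I)] One proves completeness and total boundedness separately \cite{Henrikson}, \cite[4.6]{Petrunin}. This is also the plan of \cite{CM}. Komara \cite{Komara} has recently simplified the completeness half, for arbitrary complete spaces.
 \item[(II)] One proves compactness for another notion of convergence, that of Vietoris \cite{Michael} or that of Painlev\'e and Kuratowski (see \cite[Chapter 4]{RW} for the Euclidean case). One then shows that it agrees with convergence in the Hausdorff distance.
 \item[(III)] One replaces each set by its distance function, extracts a limit by the Arzel\`a--Ascoli argument, and proves that the limit is again a distance function; see \cite[1.8.3]{AKP}. This is the simplest earlier proof known to us.
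\end{itemize}

We follow the points at which the distances in (III) are attained. Their limits directly provide a dense subset of the limit set, so there is no limit function to construct and identify.

The ingredients have precedents. The closest is Gromov's proof of his compactness criterion \cite[\S 6]{Gromov}, \cite[1.9.3]{AKP}, in which one marks in each space a sequence whose initial segments are uniformly fine nets, and then extracts diagonally. Nearest points are also a standard means of representing closed sets and of describing their convergence in variational analysis \cite[Chapters 4 and 14]{RW}. What we offer is the combination of these two devices into a very short proof, which we have not seen elsewhere.

Section \ref{sec:gap} contains the theorem and its proof, which uses no result of \cite{CM} and no result on spaces of sets. Section \ref{sec:krylov} gives short proofs of the two stability results for Krylov solvability in \cite{CM}. In Section \ref{sec:conclusions} we compare our argument with the earlier ones.

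\medskip

\textbf{Notation.} Throughout, $\cH\neq\{0\}$ is a complex Hilbert space, with scalar product linear in the second entry. Weak convergence is written $x_n\rightharpoonup x$. The closed unit ball of a closed subspace $\cK$ is $B_\cK$. The algebra of bounded operators is $\mathcal{B}(\cH)$, its norm is $\|\cdot\|_\op$, and $\sigma(A)$ is the spectrum of $A$. Statements in \cite{AKP,CM,Petrunin} are numbered as in the arXiv versions.

\section{Weak gap metric through nearest points}\label{sec:gap}

Let $\cH$ be separable. Fix a norm-dense sequence $(\xi_n)_{n\in\mathbb{N}}$ in $B_\cH$ and set
\[
 \|x\|_w\;:=\;\sum_{n=1}^\infty 2^{-n}|\langle\xi_n,x\rangle|\,,\qquad \varrho(x,y)\;:=\;\|x-y\|_w\,.
\]
We start, as \cite{CM} does, from the textbook fact that \emph{$(B_\cH,\varrho)$ is a compact metric space whose topology is the weak topology} \cite[Theorems 3.17 and 3.29]{Brezis}.

Let $\Cw$ be the family of non-empty weakly closed subsets of $B_\cH$. For $x\in B_\cH$ and $U,V\in\Cw$, put $\varrho(x,V):=\inf_{v\in V}\varrho(x,v)$ and
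\[
 d_w(U,V)\;:=\;\sup_{u\in U}\varrho(u,V)\,,\qquad \dhw(U,V)\;:=\;\max\{d_w(U,V),d_w(V,U)\}\,.
\]
Since $V$ is compact, the infimum $\varrho(x,V)$ is attained. Any point attaining it is called a point of $V$ `\emph{nearest}' to $x$. This word always refers to $\varrho$, and nearest points need not be unique.

\begin{theorem}[{\cite[Theorem 5.1]{CM}}]\label{thm:main}
 For a separable Hilbert space $\cH$ the following hold.
 \begin{itemize}
  \item[(i)] $(\Cw,\dhw)$ is a metric space.
  \item[(ii)] It is complete.
  \item[(iii)] If $U_n\to U$ in this space, then
  \[
   U\;=\;\{u\in B_\cH\,|\,\text{there are }u_n\in U_n\text{ with }u_n\rightharpoonup u\}\,.
  \]
  \item[(iv)] It is compact.
  \item[(v)] If $U_n\to U$ in this space and $\Phi:B_\cH\to B_\cH$ is weakly continuous, then $\Phi(U_n)$ and $\Phi(U)$ belong to $\Cw$, and $\dhw(\Phi(U_n),\Phi(U))\to0$.
 \end{itemize}
\end{theorem}

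\begin{remark}
 In \cite{CM}, part (v) concerns weakly closed, weakly continuous maps $\cH\to\cH$ that send $B_\cH$ into itself. That case follows by restriction to $B_\cH$. Moreover, the proof below works in every non-empty compact metric space. It therefore also covers the unit ball of a reflexive Banach space with separable dual, an extension pointed out in \cite{CM}.
\end{remark}

Call a set an `\emph{$\varepsilon$-net}' if every point of $B_\cH$ is within $\varrho$-distance $\varepsilon$ of one of its elements. By compactness, $B_\cH$ contains a finite $\frac1m$-net for each $m\in\mathbb{N}$. Listing these nets one after another, we fix a sequence $(a_k)_{k\in\mathbb{N}}$ in $B_\cH$ such that, for every $\varepsilon>0$, some initial segment $\{a_1,\dots,a_N\}$ is an $\varepsilon$-net.

\begin{lemma}\label{lem:net}
 Let $U,V\in\Cw$ and let $\{a_1,\dots,a_N\}$ be an $\varepsilon$-net. For $k\leqslant N$, let $u_k$ be a point of $U$ nearest to $a_k$, and $v_k$ a point of $V$ nearest to $a_k$. Then
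 \[
  \dhw(U,V)\;\leqslant\;2\varepsilon+\max_{k\leqslant N}\varrho(u_k,v_k)\,.
 \]
\end{lemma}

We now prove the lemma and then the theorem. The arguments for parts (i), (iii) and (v) are the standard ones.

\begin{proof}[Proof of Lemma \ref{lem:net}]
 Given $u\in U$, choose $k\leqslant N$ with $\varrho(u,a_k)\leqslant\varepsilon$. As $u_k$ is nearest to $a_k$, also $\varrho(a_k,u_k)\leqslant\varepsilon$. Hence
 \[
  \varrho(u,V)\;\leqslant\;\varrho(u,a_k)+\varrho(a_k,u_k)+\varrho(u_k,v_k)\;\leqslant\;2\varepsilon+\varrho(u_k,v_k)\,.
 \]
 The same holds with $U$ and $V$ exchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
 The function $\dhw$ is finite, non-negative and symmetric. Since $V$ is closed, $d_w(U,V)=0$ means $U\subset V$, so $\dhw(U,V)=0$ means $U=V$. Moving from $x\in B_\cH$ to a nearest point of $U$, and from there to a nearest point of $V$, we find
 \begin{equation}\label{eq:triangle}
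  \varrho(x,V)\;\leqslant\;\varrho(x,U)+\dhw(U,V)\,.
 \end{equation}
 For $Z\in\Cw$, the supremum over $x\in Z$ gives $d_w(Z,V)\leqslant\dhw(Z,U)+\dhw(U,V)$. The right-hand side is symmetric in $Z$ and $V$, so it also bounds $\dhw(Z,V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iv)]
 Let $(U_n)_{n\in\mathbb{N}}$ be any sequence in $\Cw$, and let $u_k^{(n)}$ be a point of $U_n$ nearest to $a_k$. Since $B_\cH$ is compact, Cantor's diagonal procedure gives a subsequence, which we do not relabel, along which $u_k^{(n)}$ converges in $(B_\cH,\varrho)$ to some $u_k$ for every $k$. Let $U\in\Cw$ be the $\varrho$-closure of $\{u_1,u_2,\dots\}$.

 For all $j,k,n$ we have $\varrho(a_k,u_k^{(n)})\leqslant\varrho(a_k,u_j^{(n)})$, because $u_j^{(n)}\in U_n$. In the limit,
 \begin{equation}\label{eq:nearest}
  \varrho(a_k,u_k)\;\leqslant\;\varrho(a_k,u_j)\qquad\text{for all }j,k\,.
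 \end{equation}
 As the $u_j$ are dense in $U$, this says that $u_k$ is a point of $U$ nearest to $a_k$. Given $\varepsilon>0$, choose $N$ so that $\{a_1,\dots,a_N\}$ is an $\varepsilon$-net. By Lemma \ref{lem:net},
 \[
  \dhw(U_n,U)\;\leqslant\;2\varepsilon+\max_{k\leqslant N}\varrho(u_k^{(n)},u_k)\;\xrightarrow{\;n\to\infty\;}\;2\varepsilon\,.
 \]
 Thus the subsequence converges to $U$, which proves (iv). Every compact metric space is complete, so (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
 Let $u\in U$ and let $u_n$ be a point of $U_n$ nearest to $u$. Then $\varrho(u,u_n)\leqslant\dhw(U,U_n)\to0$, that is, $u_n\rightharpoonup u$. Conversely, if $u_n\in U_n$ and $u_n\rightharpoonup u\in B_\cH$, then \eqref{eq:triangle} gives
 \[
  \varrho(u,U)\;\leqslant\;\varrho(u,u_n)+\dhw(U_n,U)\;\to\;0\,.
 \]
 Since $U$ is closed, $u\in U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(v)]
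 Continuous images of non-empty compact sets are non-empty and compact, so $\Phi(U_n),\Phi(U)\in\Cw$. Let $\varepsilon>0$. As $\Phi$ is uniformly continuous on the compact space $(B_\cH,\varrho)$, there is $\delta>0$ such that $\varrho(x,y)\leqslant\delta$ implies $\varrho(\Phi(x),\Phi(y))\leqslant\varepsilon$. For large $n$, each point of either of the sets $U_n$, $U$ is within $\delta$ of a point of the other. Applying $\Phi$ gives $\dhw(\Phi(U_n),\Phi(U))\leqslant\varepsilon$.
\end{proof}

\begin{remark}
 Arbitrary dense sequences in the sets $U_n$ would not do in the proof of (iv). Take $U_n=B_\cH$, with a dense sequence whose first $n$ terms are $0$. All termwise limits are then $0$, and the construction returns $\{0\}$ instead of $B_\cH$. Choosing nearest points makes the sequences dense at a rate that is independent of the set.
\end{remark}

\section{Persistence of Krylov solvability}\label{sec:krylov}

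\subsection{Weak gap limits of Krylov subspaces}

Closed subspaces are compared in \cite{CM} through their unit balls. The principal application of the weak gap metric there is the following statement, for which part (iii) of Theorem \ref{thm:main} suffices.

\begin{proposition}[{\cite[Proposition 7.7]{CM}}]\label{prop:limit}
 Let $\cH$ be separable, let $A\in\mathcal{B}(\cH)$ have inverse $A^{-1}\in\mathcal{B}(\cH)$, and let $g_n,g\in\cH$. Put $\cK_n:=\overline{\cK(A,g_n)}$ and $\cK:=\overline{\cK(A,g)}$. If $A^{-1}g_n\in\cK_n$ for every $n$ and $\dhw(B_{\cK_n},B_\cK)\to0$, then $A^{-1}g\in\cK$. If moreover $g_n$ tends to $g$ in norm or weakly, then $A^{-1}g_n$ tends to $A^{-1}g$ in the same sense.
\end{proposition}

\begin{proof}
 The contraction $T:=A^{-1}/\|A^{-1}\|_\op$ sends each $A^kg_n$, $k\geqslant0$, into $\cK_n$. Hence $T(B_{\cK_n})\subset B_{\cK_n}$. Let $u\in B_\cK$. By Theorem \ref{thm:main}(iii) there are $u_n\in B_{\cK_n}$ with $u_n\rightharpoonup u$. Then $B_{\cK_n}\ni Tu_n\rightharpoonup Tu$, and the same result gives $Tu\in B_\cK$. So $\cK$ is invariant under $A^{-1}$, and it contains $g$. The last assertion holds because $A^{-1}$ is bounded.
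\end{proof}

\begin{remark}
 The proof in \cite{CM} applies part (v) to $A$, scaled to be a contraction. This gives $A(B_{\cK_n})\to A(B_\cK)$, whereas the argument there needs convergence of the unit balls of the subspaces $A\cK_n$, which are in general different sets. The proof above avoids this point.
\end{remark}

\subsection{Perturbations within the $\mathscr{K}$-class}

The only other statement labelled as a theorem in \cite{CM} does not involve the weak gap. We include it for completeness and claim no novelty for the proof. Its part (i) is derived in \cite{CM} from a polynomial approximation result of \cite{CMN}; Caruso \cite[Corollary 3.3]{Caruso} has since shown that analyticity of the resolvent is enough.

An operator $A\in\mathcal{B}(\cH)$ is of `\emph{$\mathscr{K}$-class}' if $\sigma(A)$ lies in a bounded open set $\mathcal{W}\subset\mathbb{C}$ with connected complement and with $0\notin\overline{\mathcal{W}}$.

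\begin{theorem}[{\cite[Theorem 4.1]{CM}}]
 Let $A$ be of $\mathscr{K}$-class and let $g\in\cH$.
 \begin{itemize}
  \item[(i)] The unique solution $f=A^{-1}g$ of $Af=g$ lies in $\overline{\cK(A,g)}$.
  \item[(ii)] Every $A'\in\mathcal{B}(\cH)$ close enough to $A$ in norm is of $\mathscr{K}$-class, so that $f':=(A')^{-1}g$ lies in $\overline{\cK(A',g)}$.
  \item[(iii)] If such an $A'$ satisfies $\theta:=\|A^{-1}\|_\op\|A-A'\|_\op\leqslant\frac12$, then
  \[
   \|f-f'\|\;\leqslant\;2\,\|g\|\,\|A^{-1}\|_\op^2\,\|A-A'\|_\op\,.
  \]
 \end{itemize}
\end{theorem}

\begin{proof}
 (i) The set $\mathbb{C}\setminus\mathcal{W}$ is connected, is unbounded and contains $0$. Hence $0$ lies in the unbounded component of $\mathbb{C}\setminus\sigma(A)$. For $y\perp\cK(A,g)$, the function $z\mapsto\langle y,(z-A)^{-1}g\rangle$ is holomorphic on that component, and for $|z|>\|A\|_\op$ it equals $\sum_{k\geqslant0}z^{-k-1}\langle y,A^kg\rangle=0$. So it vanishes at $0$, and $f\in\cK(A,g)^{\perp\perp}=\overline{\cK(A,g)}$.

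 (ii) The resolvent of $A$ is continuous on the closed set $\mathbb{C}\setminus\mathcal{W}$ and vanishes at infinity, so its norm is bounded there by some $M>0$. If $\|A'-A\|_\op<1/M$, then $z-A'=(z-A)\big(1-(z-A)^{-1}(A'-A)\big)$ is invertible for all $z\notin\mathcal{W}$. Thus $\sigma(A')\subset\mathcal{W}$.

 (iii) From $f'-f=A^{-1}(A-A')f'$ we get $\|f'-f\|\leqslant\theta\|f\|+\frac12\|f'-f\|$. Hence $\|f'-f\|\leqslant2\theta\|f\|\leqslant2\theta\|A^{-1}\|_\op\|g\|$.
\end{proof}

\section{Conclusions and comparison with earlier proofs}\label{sec:conclusions}

We close by specifying what has been saved in parts (ii) and (iv) of Theorem \ref{thm:main}, where the difficulty lies.

Route (I) needs two separate arguments. In \cite{CM}, completeness is obtained from a rapidly Cauchy subsequence, recursively built chains of points, a closedness lemma for the set of their limits, and a different estimate for each one-sided distance. Komara's version \cite{Komara} still uses a rapid subsequence, a chain of points and two different estimates. In both cases total boundedness must be added to reach compactness. None of these steps occurs above. Nor is there a second notion of convergence to define and compare with the metric one, as there is in route (II).

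Route (III), written out for the metric $\dhw$, has five steps:
\begin{itemize}
 \item[(a)] a diagonal extraction makes the numbers $\varrho(a_k,U_n)$ converge;
 \item[(b)] equicontinuity extends the limit to a Lipschitz function $\varphi$ on the whole ball;
 \item[(c)] a further extraction at each point shows that $U:=\varphi^{-1}(0)$ is non-empty and that $\varrho(\cdot,U)\leqslant\varphi$, while the Lipschitz bound gives the opposite inequality;
 \item[(d)] a finite net makes the convergence to $\varphi$ uniform;
 \item[(e)] uniform convergence of distance functions is translated into $\dhw$-convergence.
\end{itemize}
Steps (a), (b) and (d) make up the proof of the Arzel\`a--Ascoli theorem. Our proof keeps only a counterpart of (a) and, in Lemma \ref{lem:net}, a counterpart of (d). Steps (b), (c) and (e) are replaced by the passage to the limit \eqref{eq:nearest}. The limit set is non-empty and closed by definition, and one symmetric estimate controls both one-sided distances.

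The argument relies on the compactness of the underlying space. It proves Theorem \ref{thm:main} in full, but it does not replace \cite{Henrikson,Komara} for the completeness of the Hausdorff distance over a space that is merely complete.

\end{document}
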